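# Moving a Jump: Rearrangement Inequalities for the Sample Complexity of Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of Gaussian measurements needed by total variation (TV) minimization depends on where the signal jumps. We ask whether moving one jump makes recovery easier or harder. We answer this for the standard expression of the phase transition, which is accurate to one measurement. When the two plateaus next to the jump are interior, they alone decide the direction of the change. The expression is strictly Schur-convex in the lengths of the plateaus that are local extrema, and strictly Schur-concave in the lengths of the others. Under random signs these effects compete, and Schur-convexity survives exactly when consecutive jumps have opposite signs with probability at least $1/2$. The inequalities are non-asymptotic. They follow from an identity that expresses the effect of a move through the probability that a Gaussian bridge stays in a strip.

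## I. Introduction

Compressed sensing recovers a structured vector $x\in\mathbb R^n$ from $Ax$, where $A\in\mathbb R^{m\times n}$ has fewer rows than columns. For piecewise constant signals the usual method is TV minimization,

$$\mathsf P_{\rm TV}:\qquad \min_z\ f(z):=\|\Omega z\|_1\quad\text{s.t.}\quad Az=Ax,\tag{1}$$

where $(\Omega z)_i=z_i-z_{i+1}$. For Gaussian $A$, the program passes from failure to success when $m$ is close to

$$\Psi(x)=\min_{t\ge0}D_x(t),\qquad D_x(t)=\mathbb E\,\mathrm{dist}^2\big(g,t\,\partial f(x)\big),\tag{2}$$

with $g$ a standard Gaussian vector [2], [4].

Suppose that $x$ has $s$ jumps, and put $\bar s=n-1-s$. Daei, Haddadi and Amini [1] proved that

$$D_x(t)\le n-\frac{4\bar s}{\sqrt\pi}\,t+\Big(2s+2\bar s+2s_1+\frac23s_2\Big)t^2 .\tag{3}$$

Here $s_1$ counts adjacent pairs of nonzero entries of $\Omega x$, and $s_2$ counts adjacent pairs of zeros. They then maximized both counts to obtain

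$$\Psi(x)\le n-\frac{3\bar s^2}{\pi(2n+s-4)}.\tag{4}$$

That last step is a rearrangement: it pushes all the jumps to one end of the signal. It acts only on an upper bound, however, and (3) cannot distinguish placements whose plateaus all have length at least two. This suggests our question. *Does $\Psi$ itself obey a rearrangement inequality, and which way does it go when one jump moves by one sample?*

### A. Related Works

Cai and Xu [6] showed that a dense block of alternating jumps can require order $\sqrt{sn}$ measurements. Genzel, März and Seidel [7] showed that $O(s\log^2n)$ suffice for well-separated jumps. Other signal-dependent bounds appear in [8]–[10], and [10] observes numerically that rapid oscillation makes recovery harder. These estimates separate extreme configurations, but they are too coarse to order neighboring ones.

Donoho, Johnstone and Montanari [3] split the risk of TV denoising into contributions of single plateaus, which they evaluated by Monte Carlo integration. We start from their decomposition. Zhang et al. [4], building on [5], identified (2) with the phase transition of (1).

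The closest exact result is due to Pnevmatikakis [11]. When monotonicity is imposed as a constraint, the statistical dimension is a sum of harmonic numbers of plateau lengths, from which the best and worst placements follow. This corresponds to $t=\infty$ and to only one of our plateau types. For alternating jumps, the explicit noiseless calculation of van de Geer [12] corresponds to the leading term as $t\to\infty$. To our knowledge, no rearrangement inequality was known at finite $t$, where the minimum in (2) is attained.

### B. Outline of the paper

Section II collects the geometric background. Section III states the results, Section IV gives two examples, and Section V concludes. Proofs are in the Appendix.

### C. Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_L$ for the $\mathcal N(0,L)$ density. For a sequence $F$, put $\Delta F_\ell=F_{\ell+1}-F_\ell$. A symmetric function of several lengths is *Schur-convex* if it does not decrease when one unit passes from a length to another that is at least as large. It is *Schur-concave* if its negative is Schur-convex. All signals are nonconstant.

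## II. Convex Geometry

### A. Descent Cones

The subdifferential of the TV seminorm is

$$\partial f(x)=\{\Omega^Tz:\ \|z\|_\infty\le1,\ z_i=\mathrm{sgn}(\Omega x)_i\text{ if }(\Omega x)_i\ne0\}.\tag{5}$$

The descent cone of $f$ at $x$ is the polar of $\mathcal K=\bigcup_{t\ge0}t\,\partial f(x)$. The signal is the unique solution of (1) exactly when the descent cone meets $\ker A$ only at the origin.

### B. Statistical Dimension

The statistical dimension of the descent cone is $\delta(x)=\mathbb E\,\mathrm{dist}^2(g,\mathcal K)$. If $v_k$ are the intrinsic volumes of that cone, then $\delta=\sum_kkv_k$, and recovery from $m\ge 0$ Gaussian rows fails with probability $2(v_{m+1}+v_{m+3}+\cdots)$ [2, Sec. 5].

Let $m^*$ be the number of rows, drawn one at a time, at which recovery first succeeds. Summing over $m$ gives $\mathbb Em^*=\delta+\frac12$. Comparisons between $\delta$ and $\Psi$ go back to [2], [4], [5]. We use the following form, proved in Appendix E.

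**Lemma 1.** *We have $\delta(x)\le\Psi(x)\le\delta(x)+1$. Hence $|\mathbb Em^*-\Psi(x)|\le\frac12$.*

### C. Plateaus

A *plateau* is a maximal interval on which $x$ is constant. The first and last are *end* plateaus. An interior plateau is *extremal* if its two jumps have opposite signs, and *monotone* otherwise.

Fix $t>0$. For real $u,v$ define

$$J_\ell(u,v)=\min\Big\{\sum_{i=1}^{\ell}(g_i-y_i+y_{i-1})^2:\ y_0=u,\ y_\ell=v,\ |y_i|\le t\text{ for }0<i<\ell\Big\}.\tag{6}$$

This is the energy of a taut string [13]. Set

$$P_\ell=\mathbb EJ_\ell(-t,t),\qquad B_\ell=\mathbb EJ_\ell(0,t),\qquad M_\ell=\mathbb EJ_\ell(t,t).$$

Substitute $y=tz$ in (5), with $y_0=y_n=0$. The value of $y$ is fixed at each jump, so the squared distance splits over the plateaus, as in [3]. Since $\mathbb EJ_\ell(u,v)$ is unchanged when $u,v$ are swapped or both negated,

$$D_x(t)=\sum_{\text{extremal}}P_{\ell_j}+\sum_{\text{monotone}}M_{\ell_j}+\sum_{\text{end}}B_{\ell_j},\tag{7}$$

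where the $\ell_j$ are the plateau lengths.

Let $\psi(r)=\mathbb E(g_1-r)_+^2$. Passing to the sum and difference of the two coordinates when $\ell=2$, we find

$$\begin{aligned}P_1&=1+4t^2,& P_2&=1+2t^2+2\psi(\sqrt2t),\\ B_1&=1+t^2,& B_2&=1+\tfrac12t^2+\psi(t/\sqrt2)+\psi(3t/\sqrt2),\\ M_1&=1,& M_2&=\tfrac32+\psi(2\sqrt2t).\end{aligned}\tag{8}$$

The Cauchy–Schwarz inequality gives $P_\ell\ge4t^2/\ell$ and $B_\ell\ge t^2/\ell$, so the minimum in (2) is attained. By (3), every minimizer is positive when $\bar s\ge1$. Both facts remain true after averaging $D_x$ over signs.

## III. Main Results

A *transfer* shortens one plateau, the donor, by one sample and lengthens another, the recipient, by one sample. It preserves the sequence of jump signs. Moving a jump is a transfer between adjacent plateaus.

**Theorem 1.** *Let $x'$ arise from $x$ by a transfer from a donor of length $a\ge2$ to a recipient of length $b$. Then $D_{x'}(t)>D_x(t)$ for all $t>0$, and $\Psi(x')>\Psi(x)$, in each of these cases:*

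1. *Both plateaus are extremal, or both are ends, and $a\le b$.*
2. *Both are monotone and $a\ge b+2$.*
3. *The recipient is monotone and the donor is not.*
4. *The donor is extremal, the recipient is an end, and $a\le b+1$.*

*If $x'$ arises from any number of such transfers, then $\delta(x')>\delta(x)-1$.*

Reversing a transfer reverses the inequality. A transfer between plateaus of the same type with $a=b+1$ only permutes their lengths. Thus the theorem decides every transfer between interior plateaus, whatever the rest of the signal is.

**Proof sketch.** By (7), it suffices to order the marginal costs $\Delta P_\ell$, $\Delta B_\ell$ and $\Delta M_\ell$. The interior ones form a single chain,

$$\Delta P_1<\Delta P_2<\Delta P_3<\cdots<\Delta M_3<\Delta M_2<\Delta M_1 .$$

The two endpoints in (6) interact only when no constraint is active. This observation gives each gap in the chain exactly, as the next theorem records. Appendices A and B contain the details.

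Let $q_\ell(u,v)$ be the probability that a standard Gaussian walk, conditioned on $y_0=u$ and $y_{\ell+1}=v$, satisfies $|y_1|,\dots,|y_\ell|\le t$. Put

$$W_\ell(\alpha,\beta)=\frac2{\ell+1}\int_\alpha^\beta\!\int_t^\infty q_\ell(u,v)\,dv\,du .\tag{9}$$

The quantity $X_\ell=W_\ell(-\infty,-t)$ measures paths that cross the strip $[-t,t]$. The quantity $Y_\ell=W_\ell(t,\infty)$ measures paths that leave on the side where they entered.

**Theorem 2.** *For every $t>0$,*

$$\Delta B_\ell-\Delta P_\ell=W_\ell(-t,0),\qquad \Delta M_\ell-\Delta B_\ell=W_\ell(0,t)\qquad(\ell\ge1),\tag{10}$$

$$\Delta P_\ell-\Delta P_{\ell-1}=X_\ell,\qquad \Delta M_\ell-\Delta M_{\ell-1}=-Y_\ell\qquad(\ell\ge2).\tag{11}$$

These identities are a quadratic analogue of the Crofton–Sylvester crossed-string formula [14].

**Corollary 1.** *Fix $n$, the sequence of jump signs, and a minimum plateau length $d$ with $(s+1)d\le n$.*

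1. *If there is a monotone plateau, $\Psi$ is largest exactly when all extremal and end plateaus have length $d$ and the monotone lengths differ by at most one.*
2. *If the signs alternate, $\Psi$ is largest exactly when all plateaus, except possibly one end, have length $d$.*
3. *At a minimizer of $\Psi$, every monotone plateau has length $d$. The extremal lengths differ by at most one, as do the end lengths, and no end is longer than an extremal plateau.*

*For fixed positions and $\bar s\ge1$, changing a plateau from monotone to extremal strictly increases $\Psi$.*

Now let the signs be random, with a law that does not depend on the positions. Suppose that each interior plateau is extremal with probability $p$. Its mean cost is

$$R_\ell=pP_\ell+(1-p)M_\ell,$$

a mixture of a convex and a concave sequence. Define $\Psi_p=\min_t\mathbb E_{\rm signs}D_x(t)$.

**Theorem 3.** *If $p\ge\frac12$, then $\Psi_p$ is strictly Schur-convex in the interior lengths and in the two end lengths. For given $n$ and $s$, it is largest exactly when the jumps occupy consecutive positions at one end. For every $p<\frac12$, there are $n$ and $s$ for which $\Psi_p$ is not Schur-convex in the interior lengths.*

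Independent symmetric jumps have $p=\frac12$, exactly the threshold. Plateau heights drawn independently from one continuous law have $p=\frac23$.

**Proof sketch.** A correlation inequality gives $X_\ell>Y_\ell$. On the other hand, $X_\ell/(X_\ell+Y_\ell)$ tends to $\frac12+\frac1\pi\arcsin\frac1\ell$ as $t\to0$. Appendix C contains the details.

For $k\ge2$, let $s_k=\sum_j(\ell_j-k)_+$ be the number of windows of $k$ consecutive zeros in $\Omega x$. This extends the count $s_2$ in (3).

**Corollary 2.** *Let the sign change from each jump to the next independently with probability $p>0$. Suppose that $s/n\to\rho\in(0,1)$ and that $s_k/n$ tends in probability to a constant $w_k$ for each $k$. Then, in probability,*

$$\frac{\delta(x)}n\to\min_{t\ge0}\Big\{\rho R_1+(1-\rho)\Delta R_1+\sum_{k\ge2}w_k\big(pX_k-(1-p)Y_k\big)\Big\}.\tag{12}$$

*Equispaced, uniformly random and consecutive jumps have, respectively,*

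$$w_k=(1-k\rho)_+,\qquad w_k=(1-\rho)^k,\qquad w_k=1-\rho .$$

*For $p\ge\frac12$ and every $\rho$, their phase transitions are strictly increasing in this order.*

**Remark.** At $p=\frac12$, the coefficient of $w_2$ in (12) is asymptotic to $\frac23t^2$ as $t\to0$. So the term $\frac23s_2t^2$ in [1] is the leading part of a series in $s_2,s_3,\dots$ with positive coefficients. Corollary 1 shows that the rearrangement made in [1] does select the pattern with the largest $\Psi$. Corollary 2 shows that, for random positions and independent fair signs, (4) is not asymptotically sharp at any $\rho\in(0,1)$.

### A. Discussion

The contrast between convexity and concavity persists for images. Consider anisotropic TV on a rectangular grid of any dimension. A *block image* is constant on the cells of a product of interval partitions and takes different values on adjacent cells. Call it a *checkerboard* if every cell is a local extremum.

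**Theorem 4.** *Along each axis, $\Psi$ is Schur-convex in the interior widths of a checkerboard. It is Schur-concave in the interior widths of a block image that increases along every axis.*

In one dimension, Theorem 1 leaves one family undecided: transfers from an extremal donor to an end with $a\ge b+2$, and their reverses. Here the sign can depend on $t$. Indeed, $\Delta P_2-\Delta B_1$ is asymptotic to $\frac23t^2$ as $t\to0$, by (8), (11) and (18) below. It is asymptotic to $-\frac16t^2$ as $t\to\infty$, because then $P_\ell\sim4t^2/\ell$ and $B_\ell\sim t^2/\ell$.

## IV. Numerical Examples

Both examples are evaluated from closed forms, without simulation.

Take $n=5$ and three jumps with signs $(+,+,-)$. Exactly one plateau has length two. By (8), $D_x(t)$ equals $4+6t^2$ plus $\Delta P_1$, $\Delta B_1$ or $\Delta M_1$, according to the type of that plateau. Minimizing gives the order predicted by Theorem 1.

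| Plateau of length two | extremal | end | monotone |
|---|---|---|---|
| $\Psi(x)$ | 4.78 | 4.84 | 4.87 |

The bound (4) is 4.89 in all three cases.

The second example shows that some slack is needed in passing from $\Psi$ to $\delta$. Take two monotone plateaus of lengths $(2,2)$ or $(1,3)$, together with $N$ extremal plateaus and two ends, all of length one. Then $\partial f(x)$ is a rhombus of side $2\sqrt2$, with area $S=8$ or $S=4\sqrt3$ respectively. The point of its plane closest to the origin is a vertex, at distance $r=\sqrt{4N+2}$.

A three-dimensional cone over a spherical polygon has statistical dimension $\frac12+(\text{perimeter}+\text{area})/(2\pi)$. Applying this to $\mathcal K$ gives

$$\delta(x)=n-\frac12-\frac1{2\pi}\Big(\frac{8\sqrt2}r+\frac S{r^2}\Big)+O(r^{-3}).$$

For large $N$, the lengths $(2,2)$ therefore give a slightly smaller $\delta$, although they give a larger $\Psi$.

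## V. Conclusion

We determined how the expression (2) for the TV phase transition responds to any transfer between interior plateaus. Equalizing the local extrema lowers it, while equalizing the steps of a staircase raises it. For random signs, the first effect prevails in every configuration exactly when the sign changes with probability at least one half. Whether that threshold extends to images remains open.

## Appendix: Proofs

### A. Proof of Theorem 2

Fix $g$ and put $L=\ell+1$. The objective defining $J_L(u,v)$ is strictly convex in $(y_1,\dots,y_\ell)$. Its minimizer $y$ is therefore unique and continuous in $(u,v)$, and

$$\partial_uJ_L(u,v)=2(g_1-y_1+u).$$

Without the inequality constraints, the minimizer would be

$$\tilde y_i=u+\frac iL(v-u)+\sum_{j\le i}g_j-\frac iL\sum_{j\le L}g_j .$$

This is a Gaussian bridge from $u$ to $v$. Let $\mathcal F$ be the closed convex set of pairs $(u,v)$ for which $\tilde y$ is feasible. Then $\mathbb P\{(u,v)\in\mathcal F\}=q_\ell(u,v)$.

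Fix $u$ and vary $v$. On the interval where $(u,v)\in\mathcal F$, the coordinate $y_1=\tilde y_1$ has slope $1/L$. Outside it, $y_i=\pm t$ for some $1\le i\le\ell$. Given this index and sign, $(y_1,\dots,y_i)$ is determined by a problem that does not involve $v$. So $y_1$ takes finitely many values outside the interval, and by continuity it is locally constant there.

Integrating in both variables gives, for $u'<u$ and $v>t$,

$$[J_L(u,v)-J_L(u,t)]-[J_L(u',v)-J_L(u',t)]=-\frac2L\,\mathrm{area}\big(\mathcal F\cap([u',u]\times[t,v])\big).$$

For large $v$, the objective decreases in $y_\ell$ throughout the feasible set. Hence $y_\ell=t$ and $J_L(u,v)=J_\ell(u,t)+(g_L-v+t)^2$. The same holds for $u'$. Thus $H(u)=J_{\ell+1}(u,t)-J_\ell(u,t)$ satisfies

$$H(u)-H(u')=\frac2L\,\mathrm{area}\big(\mathcal F\cap([u',u]\times[t,\infty))\big).\tag{13}$$

The right side has mean $W_\ell(u',u)$. The means of $H(-t)$, $H(0)$ and $H(t)$ are $\Delta P_\ell$, $\Delta B_\ell$ and $\Delta M_\ell$. This proves (10).

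Now let $\ell\ge2$. For large $|u|$, both problems defining $H(u)$ have $y_1=t\,\mathrm{sgn}\,u$, and their first terms cancel. Therefore

$$H(\pm\infty)=J'_\ell(\pm t,t)-J'_{\ell-1}(\pm t,t),$$

where $J'$ is formed from $(g_2,g_3,\dots)$. It follows that $\mathbb EH(-\infty)=\Delta P_{\ell-1}$ and $\mathbb EH(\infty)=\Delta M_{\ell-1}$. Apply (13) on $(-\infty,-t]$ and on $[t,\infty)$, and take expectations to obtain (11). ∎

### B. Proofs of Theorem 1 and Corollary 1

Since $q_\ell>0$, Theorem 2 shows that $P$ is strictly convex, $M$ is strictly concave, and $\Delta P_\ell<\Delta B_\ell<\Delta M_\ell$. We next prove that $B$ is strictly convex.

Let $\nu$ be the measure on paths $(y_0,\dots,y_L)$ with density

$$\int_{\mathbb R}\prod_{i=1}^L\phi(y_i-y_{i-1}-\mu)\,d\mu=\frac{\prod_{i=1}^L\phi(y_i-y_{i-1})}{L\,\phi_L(y_L-y_0)}.\tag{14}$$

It is invariant under $y\mapsto-y$. The left side shows that integrating out the first or last coordinate gives the same measure on shorter paths. For $L=1$ it is Lebesgue measure. The right side shows that

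$$W_\ell(\alpha,\beta)=2\nu\{\alpha<y_0<\beta,\ E_\ell\},\qquad E_\ell=\{|y_1|,\dots,|y_\ell|\le t,\ y_{\ell+1}>t\}.\tag{15}$$

We also need the unnormalized kernel

$$Z_\ell(u,v)=q_\ell(u,v)\,\phi_{\ell+1}(v-u)=\int_{[-t,t]^\ell}\prod_{i=1}^{\ell+1}\phi(y_i-y_{i-1})\,dy,$$

where $y_0=u$ and $y_{\ell+1}=v$. Reflecting one endpoint affects $Z_\ell$ and $q_\ell$ in opposite ways.

**Lemma 2.** *For $\ell\ge1$ and $u,v>0$,*

$$Z_\ell(u,v)\ge Z_\ell(-u,v),\qquad q_\ell(u,v)\le q_\ell(-u,v).\tag{16}$$

*The second inequality is strict almost everywhere.*

The proof is in Appendix F.

For $\ell\ge2$, equations (10), (11) and (15) give

$$\begin{aligned}\Delta B_\ell-\Delta P_{\ell-1}&=W_\ell(-\infty,0)=2\nu\{y_0<0,\ E_\ell\},\\ \Delta B_{\ell-1}-\Delta P_{\ell-1}&=W_{\ell-1}(-t,0)=2\nu\{y_1<0,\ E_\ell\}.\end{aligned}$$

Both are finite, since $\nu(E_\ell)\le4t^2$. On subtracting, only paths with $y_0y_1<0$ remain. Hence

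$$\Delta B_\ell-\Delta B_{\ell-1}=\frac2{\ell+1}\int_0^\infty\!\!\int_0^t\!\int_t^\infty\phi(u+y)\left[\frac{Z_{\ell-1}(y,v)}{\phi_{\ell+1}(v+u)}-\frac{Z_{\ell-1}(-y,v)}{\phi_{\ell+1}(v-u)}\right]dv\,dy\,du .$$

The bracket is positive by (16) and the inequality $\phi_{\ell+1}(v+u)<\phi_{\ell+1}(v-u)$. So $B$ is strictly convex.

A transfer changes (7) by the recipient's marginal cost at $b$ minus the donor's marginal cost at $a-1$. Cases 1 and 2 follow from strict convexity and concavity. Case 3 follows because, for any $i,j$ and $k=\max(i,j)$,

$$\Delta P_i<\Delta B_i\le\Delta B_k<\Delta M_k\le\Delta M_j .$$

Case 4 follows from $\Delta P_{a-1}\le\Delta P_b<\Delta B_b$. Evaluating at a minimizer of $D_{x'}$, which is positive, gives $\Psi(x')>\Psi(x)$. Lemma 1, applied to the first and last signals of a sequence of transfers, gives the claim about $\delta$. This proves Theorem 1.

A placement that violates the conditions in part 1 of Corollary 1 admits an increasing transfer. All placements that satisfy them have the same value of (7). Likewise, a placement that violates part 3 admits a decreasing transfer.

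For part 2, write the lengths as $d+e_j$, and assume $e=\sum_je_j>0$. Plateau $j$ exceeds its cost at length $d$ by at most

$$B_{d+e_j}-B_d\le\frac{e_j}e\,(B_{d+e}-B_d).$$

Equality holds throughout only if $e_j=0$, or if plateau $j$ is an end and $e_j=e$. Summing over $j$ proves part 2.

Finally, $P_1-M_1=4t^2=\nu\{|y_0|,|y_1|\le t\}$. By (10), (15) and symmetry,

$$\Delta M_\ell-\Delta P_\ell=\nu\{|y_0|,\dots,|y_\ell|\le t<|y_{\ell+1}|\}.$$

Induction yields

$$P_\ell-M_\ell=\nu\{|y_0|,\dots,|y_\ell|\le t\}\in(0,4t^2],\tag{17}$$

which proves the statement about signs. ∎

### C. Proofs of Theorem 3 and Corollary 2

Lemma 2 and (9) give $X_\ell>Y_\ell$ for $\ell\ge2$, and $W_\ell(-t,0)>W_\ell(0,t)$ for $\ell\ge1$. For $p\ge\frac12$, Theorem 2 therefore implies

$$\begin{aligned}\Delta R_\ell-\Delta R_{\ell-1}&=pX_\ell-(1-p)Y_\ell>0,\\ \Delta B_\ell-\Delta R_\ell&=pW_\ell(-t,0)-(1-p)W_\ell(0,t)>0 .\end{aligned}$$

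The arguments of Appendix B for alternating signs now apply with $R$ in place of $P$.

Let $p<\frac12$. In (15), use the left side of (14) and integrate out $y_0$ and $y_{\ell+1}$. For fixed $\ell\ge2$, dominated convergence gives, as $t\to0$,

$$\frac{X_\ell}{2(2t)^\ell}\to\int\phi(\mu)^{\ell-1}\Phi(\mu)^2\,d\mu,\qquad \frac{Y_\ell}{2(2t)^\ell}\to\int\phi(\mu)^{\ell-1}\Phi(\mu)\Phi(-\mu)\,d\mu .\tag{18}$$

If $\mu\sim\mathcal N(0,1/(\ell-1))$ is independent of $g$, then $\mu+g_1$ and $\mu+g_2$ have correlation $1/\ell$. By (18), $X_\ell/(X_\ell+Y_\ell)$ tends to the probability that they have the same sign. By the arcsine formula [1, Lemma 1], this probability is $\frac12+\frac1\pi\arcsin\frac1\ell$. We can thus choose $\ell$ and $t_0$ so that $pX_\ell<(1-p)Y_\ell$ for $0<t\le t_0$.

Take two interior plateaus of length $\ell$, and let $N$ further interior plateaus and both ends have length one. By (8),

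$$\mathbb E_{\rm signs}D_x(t)\ge n-2\ell+4pNt^2 .$$

If $p>0$ and $N$ is large, every minimizer therefore lies in $(0,t_0]$. Replacing $(\ell,\ell)$ by $(\ell-1,\ell+1)$ then strictly lowers $\Psi_p$. For $p=0$, use case 2 of Theorem 1. This proves Theorem 3.

For Corollary 2, sum (11) twice to get

$$R_\ell=R_1+(\ell-1)\Delta R_1+\sum_{k\ge2}(\ell-k)_+\big(pX_k-(1-p)Y_k\big).$$

By (17), $\sum_\ell(\Delta M_\ell-\Delta P_\ell)\le4t^2$. Together with (8), (10) and (11), this gives $\sum_{k\ge2}(X_k+Y_k)\le4t^2$ and $|B_\ell-R_\ell|\le7t^2$. Given the positions, $D_x(t)$ has variance at most $4t^4n$, again by (17).

Hence, for each $t$, $D_x(t)/n$ converges in probability to the expression in braces in (12). These functions are convex in $t$. Their limit is at least $4p\rho^2t^2$, by $P_\ell\ge4t^2/\ell$ and Cauchy–Schwarz. So the minima converge as well, and Lemma 1 gives (12).

Equispaced jumps have $s_k=(n-k(s+1))_+$, and consecutive jumps have $s_k=n-s+O(k)$. For a uniformly random support, $s_k/n$ has mean tending to $(1-\rho)^k$ and variance tending to zero. For $k\ge2$,

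$$(1-k\rho)_+<(1-\rho)^k<1-\rho .$$

By (4) the minimum in (12) is below one, so it is attained at a positive $t$. There all the coefficients $pX_k-(1-p)Y_k$ are positive when $p\ge\frac12$, and the strict ordering follows. ∎

### D. Proof of Theorem 4

We use the standard fact that partial minimization preserves submodularity [15]. Let $f$ be the total variation on a finite graph, and let $\vee,\wedge$ denote coordinatewise maximum and minimum.

The function $(v,z)\mapsto\frac12\|v-z\|^2+tf(z)$ is a sum of convex functions of coordinate differences, so it is submodular. Its minimum $e(v)$ over $z$ therefore satisfies

$$e(v\vee v')+e(v\wedge v')\le e(v)+e(v').$$

Fix a vector $\gamma$ and put $J(x)=\mathrm{dist}^2(\gamma,t\,\partial f(x))$. For $v=\lambda x+\gamma$, the minimizing $z$ is $\lambda x+h$ with $h$ bounded uniformly in $\lambda$. For bounded $h$ and large $\lambda$, we have $f(\lambda x+h)=\lambda f(x)+\max_{w\in\partial f(x)}\langle w,h\rangle$. Exchanging minimum and maximum gives

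$$e(\lambda x+\gamma)=t\lambda f(x)+\tfrac12\|\gamma\|^2-\tfrac12J(x).$$

Suppose that $x$ and $x'$ never jump in opposite directions across the same edge. Then $f(x\vee x')+f(x\wedge x')=f(x)+f(x')$. The terms in $\lambda$ cancel, and we obtain

$$J(x\vee x')+J(x\wedge x')\ge J(x)+J(x').\tag{19}$$

For a block image, $D_x(t)$ splits over the cells. Consider a cell of width $\ell\ge2$ that is interior along the chosen axis, and let $G$ be its cross-section. Its lateral jumps add to the subgradient a fixed vector $c$ that is constant along this axis.

Apply (19) on $\{-1,\dots,\ell+1\}\times G$ with $\gamma=g-tc$. Use the following signals, which depend only on the first coordinate $i$.

- For a checkerboard, take $x=\mathbf 1_{\{0\le i\le\ell-1\}}$ and $x'=\mathbf 1_{\{1\le i\le\ell\}}$. The middle plateaus of $x\vee x'$ and $x\wedge x'$ have widths $\ell+1$ and $\ell-1$.
- For an increasing image, take $x=\mathbf 1_{\{i\ge0\}}+\mathbf 1_{\{i\ge\ell+1\}}$ and $x'=\mathbf 1_{\{i\ge1\}}+\mathbf 1_{\{i\ge\ell\}}$. The middle plateaus of $x\vee x'$ and $x\wedge x'$ both have width $\ell$.

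In each case the outer plateaus cancel in (19). Taking expectations shows that the cost of the cell is convex in $\ell$ in the first case and concave in the second.

The interior cells in one row along the axis have the same boundary signs, up to a global flip. They therefore share one cost function. Summing over cells and minimizing over $t$ proves the theorem. ∎

### E. Proof of Lemma 1

The lower bound follows from $t\,\partial f(x)\subset\mathcal K$.

For the upper bound, write $g=h+w$, where $w$ is the projection of $g$ onto $\mathcal K$. Then $h$ lies in the polar cone and $\langle h,w\rangle=0$. Moreover, $w\in T(g)\,\partial f(x)$ for the continuous function $T(g)=\langle w,x\rangle/f(x)$.

Let $t_0$ be a median of $T$, and let $\mathcal M=\{T=t_0\}$. Decompose any $g'\in\mathcal M$ in the same way as $h'+w'$. Then

$$\mathrm{dist}^2(g,t_0\partial f(x))\le\|g-w'\|^2=\|h\|^2+\|w-w'\|^2-2\langle h,w'\rangle\le\|h\|^2+\|g-g'\|^2,$$

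where the last step uses $\langle h',w\rangle\le0$.

Gaussian isoperimetry, applied to $\{T\le t_0\}$ and $\{T\ge t_0\}$, gives $\mathbb P\{\mathrm{dist}(g,\mathcal M)>r\}\le2\Phi(-r)$. So $\mathbb E\,\mathrm{dist}^2(g,\mathcal M)\le1$, and $D_x(t_0)\le\delta(x)+1$. ∎

### F. Proof of Lemma 2

A nonnegative function $F$ is log-supermodular if $F(z\vee z')F(z\wedge z')\ge F(z)F(z')$. Products and marginals of such functions are again log-supermodular [16]. Every nonnegative function of one variable has this property. So does every log-concave function of $z_1-cz_2$ with $c\ge0$.

The integrand defining $Z_\ell$ is a product of such factors. Hence, for $u,v>0$,

$$Z_\ell(u,v)Z_\ell(-u,-v)\ge Z_\ell(-u,v)Z_\ell(u,-v).$$

Negating both arguments leaves $Z_\ell$ unchanged, so the first inequality in (16) follows.

For the second, put $L=\ell+1$ and write the bridge as $y_i=\xi_i+(1-i/L)u$, where $\xi_0=0$ and $\xi_L=v$. Then

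$$q_\ell(u,v)=\frac1{\phi_L(v)}\int_{\mathbb R^\ell}\prod_{i=1}^L\phi(\xi_i-\xi_{i-1})\prod_{i=1}^\ell\mathbf 1\{|\xi_i+(1-i/L)u|\le t\}\,d\xi .$$

Every factor is log-supermodular in the variables $(-u,\xi_1,\dots,\xi_\ell,v)$. Consequently,

$$q_\ell(-u,v)\,q_\ell(u,-v)\ge q_\ell(u,v)\,q_\ell(-u,-v),$$

and symmetry gives the second inequality.

It remains to prove strictness. As $v\to\infty$, we have $Z_\ell(\pm v,v)=\exp(-v^2+O(v))$, so

$$\frac{q_\ell(-v,v)}{q_\ell(v,v)}=\exp\big(2v^2/L+O(v)\big).$$

Thus the real-analytic function $q_\ell(-u,v)-q_\ell(u,v)$ is not identically zero, and its zero set has measure zero. ∎
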